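# A Short Proof of the O(h) Error Bound in Adaptive Dynamic Programming for the Stochastic LQR Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive dynamic programming (ADP) for the stochastic linear quadratic regulator (LQR) evaluates each policy from samples taken with period $h$. Cao, Capone, Hirche and Pan showed that the resulting value matrices are ultimately within $\|C_s\|h/(1-L_P)$ of the optimum. Here $C_sh$ bounds the error of one evaluation, and $L_P$ is a contraction constant of the Newton map. We give a short proof with the same constant. When the exact solution is inserted into the sampled equations, each residual is the Riemann-sum error of one deterministic scalar function. Completing a square and applying the triangle inequality then gives the theorem. The proof needs neither a convergence theorem for the Euler–Maruyama scheme nor the convergence of exact policy iteration. An example solved in closed form shows that the order $h$ is attained.

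## 1. Introduction

Reinforcement learning for physical systems must reconcile continuous dynamics with discrete measurements. For linear systems with state- and control-dependent noise, ADP performs policy iteration (PI) by solving linear equations whose coefficients are integrals along observed trajectories (Jiang and Jiang, 2011; Bian et al., 2016). An implementation replaces these integrals by sums, so every step of PI carries an error.

Cao et al. (2024, Theorem 8) bound the cumulative effect of these errors by a multiple of the sampling period. Their proof estimates the data matrices using the weak error theory of Bally and Talay (1996). It then identifies PI with Newton's method by differentiating the Riccati operator through the Woodbury identity. Finally, it compares the perturbed and exact iterations by a theorem of Urabe (1956) and invokes the convergence of exact PI.

We are not aware of another proof of this theorem, but several results are close. PI is known to tolerate small evaluation errors for deterministic systems (Pang et al., 2022) and stochastic systems (Pang and Jiang, 2023). Rodríguez et al. (2026) give sharp error orders in discrete time. Cao and Pan (2024) study quadrature errors in integral reinforcement learning. Yao and Zhu (2026) obtain a first-order sampling bound for a different algorithm, with discounting and additive noise.

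We keep the division of Cao et al. into a one-step error and its propagation, which the form of the constant dictates. The simplifications are as follows:

- **One scalar Riemann sum replaces the weak error theory.** The samples come from the true trajectory, so no approximate process has to be analyzed. Two applications of Itô's formula bound the residual directly, without estimating the data matrices.
- **One identity replaces the differentiation, and only one sequence is followed.** Completing the square shows that the Lyapunov equation is the linearized Riccati equation. The computed iterates are then compared directly with the optimum.

The tools are classical. Repeated use of Itô's formula is standard in weak error analysis (Talay and Tubaro, 1990). The link between PI and Newton's method goes back to Kleinman (1968); see also Puterman and Brumelle (1979) and, for stochastic Riccati equations, Damm and Hinrichsen (2001). Our last step is the usual estimate for a perturbed contraction, used for PI by Pang et al. (2022).

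Section 2 sets up the problem. Section 3 treats one step of PI, and Section 4 proves the main result, Theorem 4, followed by some complements. Section 5 solves an example, and Section 6 concludes.

**Notations:** $\mathbb S^n$ is the space of symmetric $n\times n$ matrices. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the entrywise absolute value. A triple in $\mathcal S=\mathbb S^n\times\mathbb R^{m\times n}\times\mathbb S^m$ is identified with the vector of all its entries.

## 2. Problem Formulation

The state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ satisfy

$$
dx=(Ax+Bu)\,dt+\sum_{i=1}^{q_1}BF_ix\,dw_{1i}+\sum_{i=1}^{q_2}BG_iu\,dw_{2i},\tag{1}
$$

where the $w_{1i},w_{2i}$ are independent standard Brownian motions. The cost is $\mathbb E\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$, with $Q\succeq0$ and $R\succ0$.

**Definition (Admissible gain).** A gain $K$ is admissible if $u=-Kx$ makes (1) mean-square asymptotically stable, with finite cost from every initial state.

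**Assumption 1 (System).** As in Cao et al. (2024), $[A,BF_1,\dots,BF_{q_1}\mid\sqrt Q\,]$ is observable and the initial gain $K_0$ is admissible.

For $P\in\mathbb S^n$, put

$$
\Pi_P=\sum_iF_i^\top B^\top PBF_i,\qquad \Sigma_P=\sum_iG_i^\top B^\top PBG_i,\qquad \kappa(P)=(R+\Sigma_P)^{-1}B^\top P .
$$

The Riccati operator and its Newton map are

$$
\mathcal T_P=A^\top P+PA+\Pi_P+Q-PB\,\kappa(P),\qquad \Psi_P=P-(\mathcal T'_P)^{-1}\mathcal T_P,\tag{2}
$$

wherever the inverses exist. The optimal value matrix $P^*\succ0$ solves $\mathcal T_{P^*}=0$, and $K^*=\kappa(P^*)$ is the optimal admissible gain (McLane, 1971; Bian et al., 2016).

A gain $K$ is evaluated by the Lyapunov equation

$$
\mathcal L_KP+Q+K^\top RK=0,\qquad \mathcal L_KP:=(A-BK)^\top P+P(A-BK)+\Pi_P+K^\top\Sigma_PK.\tag{3}
$$

When $\mathcal L_K$ is invertible, we denote the solution by $V(K)$. Under $u=-Kx$, Itô's formula gives $\mathbb E[x(t)^\top Px(t)]=x_0^\top(e^{t\mathcal L_K}P)x_0$. Thus $K$ is admissible exactly when $\mathcal L_K$ is Hurwitz, and in that case $V(K)\succeq0$ is its cost matrix.

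Let $K_k$ be the gain used at step $k$ of the sampled algorithm. An exact evaluation would return

$$
s_k=(P_k,\;B^\top P_k,\;\Sigma_{P_k}),\qquad P_k=V(K_k).
$$

The algorithm applies $u=-K_kx+e_k$, with exploration signal $e_k$, on intervals $[t_{j-1},t_j)$, $j=1,\dots,l$. These may depend on $k$, and each is a union of sampling cells $[\tau,\tau+h)$. For $s=(P,N,S)\in\mathcal S$, define

$$
f_k(s;t)=\Big[2e_k^\top Nx+u^\top Su-x^\top\big(Q+K_k^\top(R+S)K_k\big)x\Big](t).\tag{4}
$$

With $\tau$ running over sampling instants, the sampled evaluation equations are

$$
\mathbb E\big[x^\top Px\big]\Big|_{t_{j-1}}^{t_j}-h\sum_{\tau\in[t_{j-1},t_j)}\mathbb Ef_k(s;\tau)=0,\qquad j=1,\dots,l.\tag{5}
$$

Their left sides form the vector $\mathbb E[\hat\Theta_k]s-\mathbb E[\hat\Xi_k]$ of Cao et al. (2024, Equation (10)), because the Brownian terms in the Euler–Maruyama sums have mean zero. Let $\hat s_k=(\hat P_k,\hat N_k,\hat S_k)$ be the least-squares solution of (5) in $\mathcal S$, which solves (5) exactly whenever that is possible. The update analyzed in their theorem is

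$$
K_{k+1}=\kappa(\hat P_k).\tag{6}
$$

**Assumption 2 (Data).** There are $T,M,\gamma>0$, independent of $k$ and $h$, such that at each step:

1. $t_l-t_0\le T$ and $\mathbb E\|x(t_0)\|^2\le M$.
2. The signal $e_k$ is adapted and bounded by $M$. On each sampling cell it is an Itô process whose drift and diffusion coefficients are bounded by $M$.
3. $\|\mathbb E[\hat\Theta_k]s\|\ge\gamma\|s\|$ for all $s\in\mathcal S$.

**Remark 1.** Assumption 2 spells out the regularity and excitation on which the original argument relies. That argument applies an error lemma for bounded Lipschitz coefficients, with constants independent of $k$. Items 1 and 2 take the place of this requirement. They allow unbounded states, sinusoidal exploration, and bounded random signals held between samples.

Item 3 expresses the treatment of $(\mathbb E[\hat\Theta_k])^{-1}$ as a constant. It must be imposed on $\mathcal S$, since the repeated entries of $x\otimes x$ give the full matrix equal columns when $n\ge2$. We do not need the restriction $l=n^2+m^2+mn$.

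The proof answers three questions:

**Q1:** By how much does $s_k$ fail to satisfy (5)?

**Q2:** How far is $\hat s_k$ from $s_k$?

**Q3:** How far is $\hat P_k$ from $P^*$ after many steps?

## 3. Computational Error Analysis

Besides Itô's formula, **Q1** requires only the basic moment bound for linear growth (Karatzas and Shreve, 1991, Section 5.3). If $dx=\mu\,dt+\sigma\,dW$ with $\|\mu\|+\|\sigma\|_F\le c(1+\|x\|)$, then

$$
\mathbb E\sup_{t_0\le t\le t_0+T}\|x(t)\|^2\le C_{c,T}\big(1+\mathbb E\|x(t_0)\|^2\big).
$$

**Lemma 1 (The residual is a Riemann-sum error).** *Let Assumption 2 hold and let $b>0$. There is $C>0$, independent of $k$ and $h$, such that $r_k:=\mathbb E[\hat\Theta_k]s_k-\mathbb E[\hat\Xi_k]$ satisfies $\|r_k\|\le Ch$ whenever $K_k$ is admissible and $|s_k|\le b$.*

**Proof.** All bounds below depend only on $b,T,M$ and the system and cost matrices. Since $\Sigma_{P_k}\succeq0$, the trace of (3) gives

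$$
\lambda_{\min}(R)\|K_k\|_F^2\le2\operatorname{Tr}(K_k^\top B^\top P_k)-\operatorname{Tr}(2A^\top P_k+\Pi_{P_k}+Q),
$$

so $K_k$ is bounded. On each cell, $z=(x,e_k)$ therefore satisfies $dz=\mu\,dt+\sigma\,dW$ with $\|\mu\|+\|\sigma\|_F\le c(1+\|x\|)$. The moment bound for $x$ shows that $\mathbb E\sup_t\|z\|^2$ is bounded. The stochastic integrals arising below have integrands of at most quadratic growth in $z$, so they have mean zero by the Burkholder–Davis–Gundy inequality.

By Itô's formula and (3), the drift of $x^\top P_kx$ is

$$
2x^\top P_k(Ax+Bu)+x^\top\Pi_{P_k}x+u^\top\Sigma_{P_k}u=f_k(s_k;t).
$$

With $g(t)=\mathbb Ef_k(s_k;t)$, the $j$th entry of $r_k$ is therefore

$$
r_{k,j}=\sum_{\tau\in[t_{j-1},t_j)}\int_\tau^{\tau+h}\big(g(t)-g(\tau)\big)\,dt.\tag{7}
$$

By (4), $f_k(s_k;t)=z^\top Hz$ for a bounded constant symmetric matrix $H$. For $t\in[\tau,\tau+h)$, Itô's formula now gives

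$$
|g(t)-g(\tau)|=\Big|\int_\tau^t\mathbb E\big[2z^\top H\mu+\operatorname{Tr}(\sigma^\top H\sigma)\big]\,dv\Big|\le c'(t-\tau).
$$

There are at most $T/h$ cells, so $\|r_k\|\le\sum_j|r_{k,j}|\le c'Th/2$. ∎

This also answers **Q2**.

**Theorem 2 (Error of one evaluation).** *Let Assumption 2 hold and let $b>0$. There is a vector $C_s$ with positive entries, independent of $k$ and $h$, such that*

$$
|s_k-\hat s_k|\le C_sh\tag{8}
$$

*whenever $K_k$ is admissible and $|s_k|\le b$.*

**Proof.** By the definition of least squares, $\mathbb E[\hat\Theta_k](s_k-\hat s_k)$ is the orthogonal projection of $r_k$ onto $\mathbb E[\hat\Theta_k]\mathcal S$. Hence $\gamma\|s_k-\hat s_k\|\le\|r_k\|\le Ch$. Take every entry of $C_s$ equal to $C/\gamma$. ∎

## 4. Convergence Analysis

For **Q3**, complete the square in $K$ in (3). For every $K$ and every $X\in\mathbb S^n$ with $R+\Sigma_X$ invertible,

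$$
\mathcal L_KX+Q+K^\top RK=\mathcal T_X+\big(K-\kappa(X)\big)^\top(R+\Sigma_X)\big(K-\kappa(X)\big).\tag{9}
$$

**Lemma 3 (The Newton step).** *Wherever $\Psi_P$ is defined, $\Psi_P=V(\kappa(P))$.*

**Proof.** Fix $K=\kappa(P)$. Since $\kappa$ is smooth near $P$, the last term of (9) is $O(\|X-P\|_F^2)$. The left side is affine in $X$, so it is the first-order Taylor polynomial of $\mathcal T$ at $P$. In particular, $\mathcal T'_P=\mathcal L_K$. The Newton step is the unique zero of this polynomial, which is $V(K)$. ∎

**Theorem 4 (Error bound for sampled PI).** *Let Assumptions 1 and 2 hold, with $K_k$ admissible and $|s_k|\le b$ for all $k$. Suppose that $\Psi$ is defined and Lipschitz in the Frobenius norm, with constant $L_P<1$, on a set $\mathcal D$ containing $P^*$ and the iterates $\hat P_k$. Then, for the vector $C_s$ of Theorem 2 or any other vector satisfying (8),*

$$
\|\hat P_k-P^*\|_F\le L_P^k\|\hat P_0-P^*\|_F+\frac{\|C_s\|}{1-L_P}\,h\qquad(k\ge0).
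$$

*In particular,*

$$
\limsup_{k\to\infty}\|\hat P_k-P^*\|_F\le\frac{\|C_s\|}{1-L_P}\,h.\tag{10}
$$

**Proof.** Lemma 3 and (6) give $P_{k+1}=\Psi_{\hat P_k}$. Also $\Psi_{P^*}=P^*$, because $\mathcal T_{P^*}=0$. By (8),

$$
\|\hat P_{k+1}-P^*\|_F\le\|\hat P_{k+1}-P_{k+1}\|_F+\|\Psi_{\hat P_k}-\Psi_{P^*}\|_F\le\|C_s\|h+L_P\|\hat P_k-P^*\|_F .
$$

Iterate and sum the geometric series. ∎

The proof is now complete, and nothing below is needed for it.

**Remark 2 (Comparison with the original statement).** Inequality (10) is the bound of Cao et al. (2024, Theorem 8). It holds with their constant, since any $C_s$ satisfying (8) is allowed, and it places no further restriction on $h$ or $\hat P_0$. They too take the gains to be admissible (their Remark 4). They write a limit, although their argument bounds only the upper limit. Section 5 shows that the limit need not exist for a general set $\mathcal D$.

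**Remark 3 (The set $\mathcal D$).** Read literally, the original hypothesis takes $\mathcal D$ to be the whole space. This forces $B=0$, which is why we allow smaller sets.

Indeed, $R-t\Sigma_I$ must then be invertible for all $t>0$, so $\Sigma_I=0$ and every $BG_i$ vanishes. Suppose $B\ne0$. The trace of $\mathcal L_{\kappa(P^*-tI)}$ then tends to $+\infty$ with $t$, so its spectral abscissa, negative at $t=0$, vanishes for some $t$. The spectral abscissa of an operator whose semigroup preserves the semidefinite cone is an eigenvalue (Schneider and Vidyasagar, 1970). Hence $\mathcal T'_{P^*-tI}$ is singular, a contradiction.

When $B=0$, every gain is admissible. For $k\ge1$, (5) is solved by $(P_h,0,0)$, where $e^{A^\top h}P_he^{Ah}-P_h+hQ=0$. The limit therefore exists, and Theorem 4 gives the literal statement as well.

For small $h$, the contraction hypothesis can be removed. One can also use the update that requires no knowledge of $B$ or $G_i$:

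$$
K_{k+1}=(R+\hat S_k)^{-1}\hat N_k.\tag{11}
$$

We follow the local-to-global strategy of Pang et al. (2022). Here we do use the convergence of exact PI: under Assumption 1, the iterates of $\Gamma=\kappa\circ V$ starting from $K_0$ are admissible and converge to $K^*$ (Kleinman, 1969; Bian et al., 2016, Theorem 1).

**Proposition 5 (Small sampling periods).** *Suppose only Assumptions 1 and 2, and use either (6) or (11). There are $h_0,C>0$ and a vector $C_s$ such that, for $h\le h_0$, all gains are well defined and admissible, (8) holds, and*

$$
\limsup_k\|K_k-K^*\|_F\le Ch,\qquad \limsup_k\|P_k-P^*\|_F\le Ch^2,\qquad \limsup_k\|\hat P_k-P^*\|_F\le\|C_s\|h+Ch^2 .
$$

**Proof.** The admissible gains form an open set on which $V$ and $\Gamma$ are smooth. Subtracting (9) with $X=P^*$ from (3) gives

$$
V(K)-P^*=-\mathcal L_K^{-1}\big[(K-K^*)^\top(R+\Sigma_{P^*})(K-K^*)\big].\tag{12}
$$

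Thus $\Gamma(K)-K^*=O(\|K-K^*\|_F^2)$. Choose a closed ball $U$ of admissible gains, with center $K^*$ and radius $\varepsilon>0$, on which $\|\Gamma(K)-K^*\|_F\le\frac12\|K-K^*\|_F$. Choose $k_0$ with $\Gamma^{k_0}(K_0)$ in the interior of $U$. Let $\mathcal K$ be a compact set of admissible gains containing $U$ and a neighborhood of each $\Gamma^k(K_0)$, $k\le k_0$.

For $K_k\in\mathcal K$, the vector $s_k$ is uniformly bounded, so Theorem 2 applies. Both updates send $s_k$ to $\Gamma(K_k)$. Both are uniformly Lipschitz near $s_k$, because $R+\Sigma_{P_k}\succeq R$. Hence, for small $h$,

$$
\|K_{k+1}-\Gamma(K_k)\|_F\le ch\qquad\text{whenever }K_k\in\mathcal K .
$$

By continuity over the first $k_0$ steps, $K_0,\dots,K_{k_0}\in\mathcal K$ and $K_{k_0}\in U$ for small $h$. If also $ch\le\varepsilon/2$, the inequality

$$
\|K_{k+1}-K^*\|_F\le\tfrac12\|K_k-K^*\|_F+ch
$$

keeps all later gains in $U$ and proves the first bound. The second follows from (12), and the third from (8). ∎

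**Remark 4.** For any fixed $L_P\in(0,1)$, the third bound implies (10) once $h$ is small. The second says that the true cost of the learned controller is within $O(h^2)$ of optimal, although its estimate may be wrong by order $h$. Quadratic cost gaps and identities like (12) are known in related settings (Mania et al., 2019; Rodríguez et al., 2026; Yao and Zhu, 2026).

## 5. Closed-Form Results

We now check that the hypotheses of Theorem 4 can be met and that its order is sharp. Take $dx=u\,dt$ and $Q=R=K_0=1$. Then

$$
P^*=1,\qquad \kappa(P)=P,\qquad \Psi_P=V(P)=\frac{1+P^2}{2P},
$$

and $\Psi$ is $\frac12$-Lipschitz on $\mathcal D=[\frac34,\frac54]$.

Let $1/h$ be an integer. At a step with gain $K$, start from $x=1$ and apply $u=-a_jx$ on three successive unit intervals. We consider two designs, $(a_1,a_2,a_3)=(K,2K,3K)$ and $(2K,3K,4K)$. After division by $-h\sum_\tau x(\tau)^2$, the equations (5) become

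$$
\frac{1-e^{-2a_jh}}{h}\,P+2(K-a_j)N+(a_j^2-K^2)S=1+K^2,\qquad j=1,2,3.
$$

As $h\to0$, the coefficients tend to the values of $2a$, $2(K-a)$ and $a^2-K^2$ at three distinct points. These polynomials form a basis of the quadratics, and the divisors are bounded away from zero. So Assumption 2 holds uniformly for $K\in\mathcal D$ and small $h$. Theorem 2 gives $|\hat P_k-1|\le\frac12|K_k-1|+\|C_s\|h$, which keeps $K_{k+1}=\hat P_k$ in $\mathcal D$ for small $h$. All hypotheses of Theorem 4 therefore hold.

Put $\rho=e^{-2Kh}$. Use the first equation in the first design, and combine the equations with weights $3,-3,1$ in the second. This gives, respectively,

$$
\hat P=\frac{(1+K^2)h}{1-\rho}\qquad\text{and}\qquad\hat P=\frac{(1+K^2)h}{1-\rho+\rho(1-\rho)^3}.
$$

Both equal $V(K)+\frac12(1+K^2)h+O(h^2)$. Since $V(K)\ge1$, we obtain $\hat P_k-P^*\ge h/2$ at every step when $h$ is small. The order in (10) is thus attained.

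Finally, let the two designs alternate. If $|\hat P_k-P^*|=\hat P_k-1$ converged, then $K_k$ would converge to a point of $\mathcal D$ at which the two expressions agree. This is impossible, because $0<\rho<1$. The upper limit in Theorem 4 therefore cannot be replaced by a limit.

## 6. Conclusion and Discussion

The error bound of Cao et al. (2024) follows from two identities. Identity (7) reduces the sampling error to a scalar Riemann sum, and identity (9) shows that policy evaluation is a Newton step. The argument retains the original constant and also covers overdetermined evaluation equations.

Like the original theorem, ours concerns linear systems and exact expectations under uniform excitation. It does not account for the statistical error from averaging finitely many trajectories.

## References

V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations: I. Convergence rate of the distribution function. *Probability Theory and Related Fields*, 104:43–60, 1996.

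T. Bian, Y. Jiang, and Z.-P. Jiang. Adaptive dynamic programming for stochastic systems with state and control dependent noise. *IEEE Transactions on Automatic Control*, 61(12):4170–4175, 2016.

W. Cao, A. Capone, S. Hirche, and W. Pan. Analyzing the impact of computation in adaptive dynamic programming for stochastic LQR problem. arXiv:2402.09575, 2024.

W. Cao and W. Pan. Impact of computation in integral reinforcement learning for continuous-time control. arXiv:2402.17375, 2024.

T. Damm and D. Hinrichsen. Newton's method for a rational matrix equation occurring in stochastic control. *Linear Algebra and its Applications*, 332–334:81–109, 2001.

Y. Jiang and Z.-P. Jiang. Approximate dynamic programming for optimal stationary control with control-dependent noise. *IEEE Transactions on Neural Networks*, 22(12):2392–2398, 2011.

I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, second edition, 1991.

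D. L. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Transactions on Automatic Control*, 13(1):114–115, 1968.

D. L. Kleinman. Optimal stationary control of linear systems with control-dependent noise. *IEEE Transactions on Automatic Control*, 14(6):673–677, 1969.

H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *Advances in Neural Information Processing Systems*, 32, 2019.

P. McLane. Optimal stochastic control of linear systems with state- and control-dependent disturbances. *IEEE Transactions on Automatic Control*, 16(6):793–798, 1971.

B. Pang, T. Bian, and Z.-P. Jiang. Robust policy iteration for continuous-time linear quadratic regulation. *IEEE Transactions on Automatic Control*, 67(1):504–511, 2022. arXiv:2005.09528.

B. Pang and Z.-P. Jiang. Reinforcement learning for adaptive optimal stationary control of linear stochastic systems. *IEEE Transactions on Automatic Control*, 68(4):2383–2390, 2023.

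M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4(1):60–69, 1979.

C. Rodríguez, V. Sosa, and J. Becerril. Inexact policy iteration for the undiscounted LQR: explicit constants, error floors, and a certified value-to-policy switching rule. arXiv:2612.16097, 2026.

H. Schneider and M. Vidyasagar. Cross-positive matrices. *SIAM Journal on Numerical Analysis*, 7(4):508–519, 1970.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8(4):483–509, 1990.

M. Urabe. Convergence of numerical iteration in solution of equations. *Journal of Science of the Hiroshima University, Series A*, 19(3):479–489, 1956.

C. Yao and Y. Zhu. Continuous-time LQR from a single discrete-time off-policy batch. arXiv:2611.29725, 2026.
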